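# The analogy theorem in the sliced Wasserstein metric: projective rigidity and the exact cost of a program

Claude

*Autonomous unpublished manuscript*

## Abstract

An $L$-Lipschitz program enlarges the Wasserstein distance between two data domains by a factor of at most $L$. In computations this distance is usually replaced by the sliced distance $SW_p$. We determine what becomes of the rule after that replacement.

For every $1\le p<\infty$ and every input dimension $d\ge2$, the only programs that satisfy a Lipschitz rule for $SW_p$ are constants and injective projective maps. No regularity is assumed.

For $p\ge2$, programs of class $C^s$ whose differential discards at most $k$ dimensions satisfy a Hölder rule with optimal exponent
$$\frac1{\max\{p,\ (k+3)/2,\ (d+2)/(2s)\}}.$$
For smooth programs this exponent does not depend on $d$. For $p=1$ and smooth immersions, the best dimension-free exponent is $1/2$, and the optimal exponent on data with bounded marginal densities is $(d+1)/(2d)$.

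## 1. Introduction

Nikitin [1] describes knowledge transfer by Hoare triples [2]: domains that are close before a program runs should be close afterwards. For the Wasserstein metric the basic rule is [1, eq. (41)]
$$W_p(\varphi_\#P,\varphi_\#Q)\le \operatorname{Lip}(\varphi)\,W_p(P,Q).\tag{1}$$
For large data sets, [1] passes to $SW_p$ and states that the guarantees are unaffected. The triangle inequality does survive, so a program that moves points by at most $\gamma$ adds at most $2\gamma$ to the distance. But this bound does not vanish as the domains approach each other, and it does not apply to feature maps or classifiers. A replacement for (1) is needed. Three earlier approaches bear on this problem.

The first is to compare the two metrics and then apply (1). Comparisons for sliced and max-sliced distances were obtained in [3–6], and Zighem [7] found the sharp exponents for all $p$. On a ball and for $p\ge2$, his result is
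$$W_p\lesssim SW_p^{\,1/\max\{p,(d+2)/2\}},\tag{2}$$
with a logarithm at $p=(d+2)/2$. For $p=1$ the exponent is $1/d$ [4]. This approach uses only the Lipschitz constant of the program, and its exponent tends to zero with the dimension.

The second is linearization. Park and Slepčev [8] show that $SW_2$ is comparable to the $\dot H^{-(d+1)/2}$ norm for interior perturbations of a density bounded above and below on a convex set. These hypotheses exclude empirical and clustered data.

The third is the study of admissible changes of variables. Only affine ones preserve the Wiener algebra of the circle [9], and only affine $C^1$ diffeomorphisms preserve Barron space [10]. These results concern other spaces and give no rate for the remaining maps.

We find a necessary and sufficient condition for the sliced form of (1), and the optimal substitute when the condition fails.

## 2. Materials and methods

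### 2.1. Formulation of the transfer problem in Hoare logic

Let $d\ge2$, and let $B$ be the closed unit ball of $\mathbb R^d$, with interior $B^\circ$. A *program* is a bounded Borel map $\varphi:B\to\mathbb R^m$. For $1\le p<\infty$, put
$$SW_p(P,Q)^p=\int W_p(\theta_\#P,\theta_\#Q)^p\,d\theta .$$
Here $\theta_\#P$ is the image of $P$ under $x\mapsto\theta\cdot x$, and $d\theta$ is normalized measure on the unit sphere.

The triple $\{SW_p\le\varepsilon\}\ \varphi\ \{SW_p\le\delta\}$ is valid for all probability measures on $B$ exactly when $\delta\ge\omega_p(\varepsilon)$, where
$$\omega_p(\varepsilon)=\sup\{SW_p(\varphi_\#P,\varphi_\#Q):SW_p(P,Q)\le\varepsilon\}.$$
We use the following terms.

- The *transfer exponent* $\alpha_p(\varphi)$ is the supremum of the $\alpha$ with $\omega_p(\varepsilon)=O(\varepsilon^\alpha)$ as $\varepsilon\to0$.
- A program is *lossless* if $\omega_p(\varepsilon)\le L\varepsilon$ for some $L$ and all $\varepsilon$.
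- A program is *projective* if it is an affine map divided by an affine function $\ell$ that is positive on $B$.
- For $1\le s\le\infty$ and $0\le k\le d-1$, the class $\mathcal C(s,k)$ consists of the restrictions to $B$ of $C^s$ maps with $\operatorname{rank}D\varphi\ge d-k$ on $B$. The output dimension is arbitrary. For noninteger $s$, $C^s$ is the Hölder class.

Implied constants may depend on the dimensions, on $p$, on $\varphi$ and on fixed auxiliary functions. The frequencies $\lambda,\nu,\Lambda$ range over $1,2,4,\dots$

### 2.2. Options for evaluating the sliced metric

For a signed measure $\sigma$ of mass zero, write $D_\sigma(\theta,t)=\sigma\{\theta\cdot x\le t\}$. We need four standard facts about measures supported in a fixed ball.

**(A1)** We have $SW_1(P,Q)=\|D_{P-Q}\|_1$. By Plancherel's theorem,
$$\|D_\sigma\|_2^2=c_d\int|\hat\sigma(\zeta)|^2|\zeta|^{-d-1}d\zeta\asymp\|\sigma\|_{H^{-(d+1)/2}}^2 .$$
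The low frequencies are controlled by $|\hat\sigma(\zeta)|\lesssim_N|\zeta|\,\|\sigma\|_{H^{-N}}$, which holds for $|\zeta|\le1$ and every $N$.

**(A2)** If $\theta_\#P$ and $\theta_\#Q$ both dominate $\varrho(t)\,dt$, then
$$W_p(\theta_\#P,\theta_\#Q)^p\le\int|D_{P-Q}(\theta,t)|^p\varrho(t)^{1-p}dt .$$
This is the Benamou–Brenier bound [11, Theorem 8.3.1] for the linear interpolation, whose flux is $D_{P-Q}$.

**(A3)** Let $(X_\theta,Y_\theta)$ be the monotone coupling of the two projections, with distribution functions $F_\theta,G_\theta$. Define
$$T_r(P,Q)=\int\mathbb E(|X_\theta-Y_\theta|-r)_+d\theta=\iint\big[(F_\theta(t)-G_\theta(t+r))_++(G_\theta(t)-F_\theta(t+r))_+\big]dt\,d\theta .$$
Then $SW_1=T_0$, and $SW_p^p=p(p-1)\int_0^\infty r^{p-2}T_r\,dr$ for $p>1$.

**(A4)** An isometric inclusion into a larger Euclidean space multiplies $SW_p$ by a constant.

To *realize* a family of mass-zero measures $\sigma$ of bounded total variation *over* a probability measure $\beta$, fix $c>0$ with $c\|\sigma\|\le1$ and set
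$$P=(1-c\|\sigma_+\|)\beta+c\sigma_+,\qquad Q=(1-c\|\sigma_-\|)\beta+c\sigma_- .$$
Then $P-Q=c\sigma$ and $P,Q\ge\beta/2$.

### 2.3. Formulation of the analogy theorem for lossless transfer

**Theorem 1.** *Let $1\le p<\infty$.*

*(a) A program is lossless if and only if it is constant, or injective and projective.*

*(b) Let $\varphi$ be a $C^2$ program that is not projective and has rank at least $2$ at some point. For small $\varepsilon$, we have $\omega_p(\varepsilon)\gtrsim\varepsilon^{1/p}$ if $p>1$, and $\omega_1(\varepsilon)\gtrsim\varepsilon^{3/4}$.*

**Proof of Theorem 1:**

*Step 1. Injective projective programs are lossless.* The matrix of $\varphi$ in homogeneous coordinates is injective, since a kernel vector would make $\varphi$ constant on a segment. The image lies in a $d$-dimensional affine subspace, so by (A4) we may take $m=d$.

Hyperplanes that miss $\varphi(B)$ contribute nothing to (A3). For a hyperplane $\{u\cdot y=t\}$ meeting $\varphi(B)$, write
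$$u\cdot\varphi(x)-t=\kappa\,(\theta\cdot x-t')/\ell(x),\qquad \kappa>0,\ |\theta|=1 .$$
The map $(u,t)\mapsto(\theta,t')$ is the restriction to a compact set of the diffeomorphism that the matrix induces on oriented hyperplanes. Hence $\kappa$ is bounded and the Jacobian is bounded below. Within $B$ we have
$$\{u\cdot\varphi\le t\}=\{\theta\cdot x\le t'\},\qquad\{u\cdot\varphi\le t+r\}\supset\{\theta\cdot x\le t'+cr\}.$$
Thus $T_r(\varphi_\#P,\varphi_\#Q)\lesssim T_{cr}(P,Q)$ for all $r\ge0$, and (A3) gives the claim.

*Step 2. Flat programs are projective.* Call a continuous program *flat* if, whenever $f=u\cdot\varphi$ is differentiable with nonzero gradient at $x_0\in B^\circ$, it is constant on $H\cap B$ for some hyperplane $H\ni x_0$. This hyperplane is necessarily normal to the gradient.

Let $\varphi$ be flat, and differentiable with rank at least $2$ on a set $E\subset B^\circ$ of positive measure. Take $x_0\in E$ and put $A=D\varphi(x_0)$. If $u\perp A(x-x_0)$ and $A^Tu\ne0$, then $u\cdot(\varphi(x)-\varphi(x_0))=0$. Such vectors $u$ span $(A(x-x_0))^\perp$, because $\ker A^T$ has codimension at least $2$. Therefore
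$$\varphi(x)-\varphi(x_0)\in\mathbb R\,D\varphi(x_0)(x-x_0)\qquad(x\in B,\ x_0\in E).\tag{3}$$

Translate so that $x_0=0$ and $\varphi(0)=0$. Write $\varphi(x)=\rho(x)Ax$ where $Ax\ne0$. Choose $x_1\in E$ with $Ax_1\ne0$. Then $\rho$ is differentiable at $x_1$, with value $\rho_1$ and gradient $g$, and
$$D\varphi(x_1)v=\rho_1Av+(g\cdot v)Ax_1 .$$
The rank condition forces $\rho_1\ne0$. Put $\ell(x)=\rho_1-g\cdot(x-x_1)$. By (3) at $x_1$, for some scalar $\kappa$,
$$\rho(x)Ax-\rho_1Ax_1=\kappa\,\big(\rho_1Ax-\ell(x)Ax_1\big).$$
On the dense set where $Ax$ and $Ax_1$ are independent, comparing coefficients gives
$$\ell(x)\varphi(x)=\rho_1^2Ax.\tag{4}$$
By continuity, (4) holds on $B$.

Suppose that $\ell(x^*)=0$ for some $x^*\in B$. Then $|A(x-x^*)|\lesssim|\ell(x)|$ on $B$. Choose $v$ with $g\cdot v=0$ and $Av\ne0$. Either $x^*$ can be taken in the interior, or $\{\ell=0\}$ is tangent to $B$. In both cases a smooth curve in $B$ leaves $x^*$ with velocity $v$. Along it $\ell$ vanishes to second order and $A(x-x^*)$ does not, a contradiction. So $\varphi$ is projective, and by (4) it is injective if $A$ is.

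*Step 3. For $p>1$, a continuous program is flat or satisfies $\omega_p(\varepsilon)\gtrsim\varepsilon^{1/p}$.* Let $f=u\cdot\varphi$ with $|u|=1$, and let $f(a)<c<f(b)$ with $a,b\in B^\circ$. Suppose that no hyperplane $H$ meeting $[a,b]$ has $f=c$ on $H\cap B$. By compactness, for some $0<\eta<\min(c-f(a),f(b)-c)$ the integrals of $(|f-c|-\eta)_+$ over these sections are bounded below.

Let $\beta$ be the probability measure on $B$ with density proportional to $(|f-c|-\eta)_+$, and put
$$P=(1-h)\beta+h\delta_a,\qquad Q=(1-h)\beta+h\delta_b .$$
By (A2), $SW_p(P,Q)\lesssim h$ for small $h$. For all $u'$ in a fixed cap around $u$, the images of $P,Q$ under $u'\cdot\varphi$ avoid $(c-\eta/2,c+\eta/2)$. Their masses below this interval differ by $h$. So the output distance is $\gtrsim h^{1/p}$.

If this situation never occurs, then whenever $f(a)\ne f(b)$, the function $f$ is constant on a hyperplane section meeting $[a,b]$. Take $a=x_0$, let $b\to x_0$, and pass to a limit of these hyperplanes. This proves flatness.

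*Step 4. For $p=1$, a Lipschitz program in $H^{3/2}_{\rm loc}(B^\circ)$ is flat or is not lossless. In the second case $\omega_1(\varepsilon)\gtrsim\varepsilon^{3/4}$ if $\varphi$ is $C^2$ and not flat.*

Consider a segment $[a,b]\subset B^\circ$ on which the maximum of $f=u\cdot\varphi$ exceeds both endpoint values. For $(u',y)$ in a small product neighborhood of $(u,0)$, define the Lipschitz function
$$M(u',y)=\max_{x\in[a,b]}u'\cdot\varphi(x+y).$$

Suppose first that $\nabla_yM\ne0$ on a set of positive measure. By Fubini's theorem there are $y$ and a unit vector $v$ with two properties:

- $\partial_vM(u',y)<0$ for a set of $u'$ of positive measure;
- $\varphi$ is locally $H^{3/2}$ on the line through $[a,b]+y$.

Choose $w\ge0$ in $C_c^\infty(0,1)$, equal to $1$ near all the maximizing parameters. Let $\pi_y$ be the image of $w(t)dt$ under $t\mapsto a+t(b-a)+y$, and put
$$\sigma_h=\pi_y-3\pi_{y+hv}+3\pi_{y+2hv}-\pi_{y+3hv}.$$
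The distribution function of $\theta_\#\pi_y$ has first and third derivatives with $L^1$ norms $O(1)$ and $O(|\theta\cdot(b-a)|^{-2})$. Hence
$$\|D_{\sigma_h}\|_1\lesssim\int\min\big(h,\ h^3|\theta\cdot(b-a)|^{-2}\big)d\theta\lesssim h^2 .$$

Fix $u'$ with $\partial_vM(u',y)=-2c<0$, and write $M=M(u',y)$. For small $h$, we have $u'\cdot\varphi\le M-ch$ on the three shifted segments. Testing with $(t-M+ch)_+$ gives
$$\|D_{\varphi_\#\sigma_h}(u',\cdot)\|_1\ge\tfrac{ch}2\,\pi_y\{u'\cdot\varphi\ge M-ch/2\}.\tag{5}$$
Every $g\in H^{3/2}(\mathbb R)$ satisfies $g(t+\tau)+g(t-\tau)-2g(t)=o(\tau)$. Indeed, Cauchy–Schwarz on the Fourier side bounds this by $C|\tau|\|g\|_{H^{3/2}}$, and smooth functions are dense. At a maximum, both one-sided differences are therefore $o(\tau)$.

So the right side of (5), divided by $h^2$, tends to infinity. For $\varphi\in C^2$ it is $\gtrsim h^{3/2}$. Fatou's lemma in $u'$ shows that $\varphi$ is not lossless, and gives the bound $\varepsilon^{3/4}$ in the $C^2$ case.

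In the remaining case, for every such $u$ and segment, $M(u,\cdot)$ is constant near $0$. Then $M(u,0)$ is a local maximum value of $f$, and there are only countably many such values. We deduce:
$$\text{if }f\le c\text{ on a connected }\Gamma\subset B^\circ,\text{ then }f\le c\text{ on every segment with endpoints in }\Gamma.\tag{6}$$
Indeed, $\max_{[a,b]}f$ is continuous on $\Gamma\times\Gamma$, is at most $c$ on the diagonal, and takes only countably many values above $c$.

Now let $\nabla f(x_0)\ne0$ and $c=f(x_0)$. Let $C$ be the component of $\{f>c\}\cap B^\circ$ containing $x_0+\tau\nabla f(x_0)$ for small $\tau>0$. Applying (6) to $-f$ and to compact paths in $C$ shows that $C$ is convex.

Let $\Gamma$ be the component of $\partial C\cap B^\circ$ containing $x_0$. Then $f=c$ on $\Gamma$. By (6), segments with endpoints in $\Gamma$ lie in $\overline C\setminus C$, and hence in $\Gamma$. So $\Gamma$ is convex and lies in a hyperplane $H$. It is also a $(d-1)$-manifold that is closed in $B^\circ$, so $\Gamma=H\cap B^\circ$. Thus $\varphi$ is flat.

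*Step 5. Conclusion.* Steps 2–4 prove (b). For (a), let $\varphi$ be lossless and nonconstant. Dirac masses show that it is Lipschitz. Rescaling at a point of differentiability shows that the differential $A$ satisfies the same rule for all compactly supported measures.

Suppose that $Av=0$ with $v\ne0$, and that $Ae\ne0$. Let $P_T$ be uniform on $[-T,T]v$, and let $Q_T=P_T*\frac12(\delta_e+\delta_{-e})$. Their images under $A$ are distinct and do not depend on $T$. When $\theta\cdot v\ne0$, their projections differ by moving mass $O_\theta(1/T)$ over a bounded distance. Dominated convergence gives $SW_p(P_T,Q_T)\to0$, a contradiction. So every nonzero differential is injective, and such differentials occur on a set of positive measure.

If $p>1$, Step 3 shows that $\varphi$ is flat. If $p=1$, then for $g\in C_c^\infty(B^\circ)$ of mean zero,
$$\Big|\int\varphi g\Big|\lesssim\|D_{\varphi_\#g}\|_1\lesssim\|D_g\|_1\lesssim\|g\|_{H^{-(d+1)/2}} .$$
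Thus $\varphi\in H^{(d+1)/2}_{\rm loc}\subset H^{3/2}_{\rm loc}$, and Step 4 shows that it is flat. Step 2 finishes the proof. ∎

### 2.4. Formulation of the analogy theorem for general programs

**Theorem 2.** *Let $2\le p<\infty$, $1\le s\le\infty$ and $0\le k\le d-1$. Then*
$$\min_{\varphi\in\mathcal C(s,k)}\alpha_p(\varphi)=\frac1{\max\left\{p,\ \frac{k+3}2,\ \frac{d+2}{2s}\right\}}.\tag{7}$$
*If $p$ exceeds the other two terms, then $\omega_p(\varepsilon)\lesssim\varepsilon^{1/p}$ for every program in the class. Those covered by Theorem 1(b) then have $\omega_p(\varepsilon)\asymp\varepsilon^{1/p}$.*

**Proof of the guarantee in Theorem 2:**

Sharpness is proved in Section 3.1. For later use we allow every $p\ge1$, and put
$$q=\min(p,2),\qquad b=\frac{d+q}2,\qquad n=d-k,\qquad\kappa=\max\Big\{\frac{k+q+1}2,\frac bs\Big\}.$$
If $s=\infty$, replace it by $d+2$, which does not change $\kappa$. Let $\sigma=P-Q$ and $\varepsilon=SW_p(P,Q)\le1$.

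*Step 1. The input.* As in [5], we use $|\hat\sigma(\rho\theta)|\le\min(2,\rho W_1(\theta_\#P,\theta_\#Q))$. It gives $\int|\hat\sigma(\rho\theta)|^2d\theta\lesssim(\rho\varepsilon)^q$. For $G\in C_c^\infty(\mathbb R^d)$, Cauchy–Schwarz with the weight $(1+|\zeta|/\nu)^{d+2}$ shows that
$$\|\nabla^jG\|_2\le K\nu^j\quad(0\le j\le d+2)\qquad\Longrightarrow\qquad\Big|\int G\,d\sigma\Big|\lesssim K\nu^b\varepsilon^{q/2}.\tag{8}$$

*Step 2. The output.* Extend $\varphi$ with compact support. Let $\varphi_\nu$ be its mollification at scale $1/\nu$ by a kernel with sufficiently many vanishing moments. In the uniform norm,
$$\|\varphi-\varphi_\nu\|\lesssim\nu^{-s},\qquad\|\nabla^j\varphi_\nu\|\lesssim\nu^{j-1}\ (j\ge1),\qquad\|\nabla^j(\varphi_\nu-\varphi_{\nu/2})\|\lesssim\nu^{j-s}.\tag{9}$$
Given $0<r\le1$, choose $\Lambda\asymp r^{-1/s}$ with $\|\varphi-\varphi_\Lambda\|\le r$. Put $\tau=(\varphi_\Lambda)_\#\sigma$.

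Let $w_r$ be the dilation to $[-r,0]$ of a smooth probability density on $[-1,0]$. Every distribution function satisfies $F(t)\le F*w_r(t)\le F(t+r)$. So (A3) gives
$$T_{3r}(\varphi_\#P,\varphi_\#Q)\le T_r\big((\varphi_\Lambda)_\#P,(\varphi_\Lambda)_\#Q\big)\le\|D_\tau*w_r\|_1\lesssim\|D_\tau*w_r\|_2 .$$
Apply Plancherel's theorem, treating low frequencies as in (A1). For every $N$,
$$T_{3r}(\varphi_\#P,\varphi_\#Q)\lesssim\sum_\lambda\lambda^{-(m+1)/2}(1+r\lambda)^{-N}\|\hat\tau\|_{L^2(|\xi|\le\lambda)}.\tag{10}$$

*Step 3. The rank.* By duality, the last norm is a constant times the supremum of $|\int h\circ\varphi_\Lambda\,d\sigma|$ over functions $h$ with $\|h\|_2=1$ and spectrum in $\{|\xi|\le\lambda\}$.

Fix a smooth cutoff $\chi$, equal to $1$ on $B$, on whose compact support $\operatorname{rank}D\varphi\ge n$. Near each point of this support, $\varphi$ is uniformly bi-Lipschitz along a family of parallel $n$-planes. Fubini's theorem gives, uniformly in $y$,
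$$|\{x\in\operatorname{supp}\chi:|\varphi(x)-y|\le t\}|\lesssim t^n.\tag{11}$$
Put $R=C(r+1/\lambda)$ with $C$ large, and define
$$h^*(y)=\max_{0\le j\le d+3}\ \sup_{|y'-y|\le R}\lambda^{-j}|\nabla^jh(y')| .$$
A Schwartz kernel at scale $1/\lambda$ reproduces $h$. Hence $(h^*)^2$ is bounded by a constant times the convolution of $|h|^2$ with $\lambda^m(1+\lambda(|y|-R)_+)^{-m-1}$. Summing (11) over dyadic annuli gives
$$K:=\|h^*\circ\varphi\|_{L^2(\operatorname{supp}\chi)}\lesssim(\lambda^mR^n)^{1/2}\lesssim\lambda^{(m-n)/2}(1+r\lambda)^{n/2}.\tag{12}$$

*Step 4. The smoothness.* Write
$$h\circ\varphi_\Lambda=h\circ\varphi_{\min(\lambda,\Lambda)}+\sum_{\lambda<\nu\le\Lambda}\big(h\circ\varphi_\nu-h\circ\varphi_{\nu/2}\big).$$
All the maps that occur are within $R$ of $\varphi$. By (9), the $j$-th derivatives of the first term are $O(\lambda^j\,h^*\circ\varphi)$. With $\Delta=\varphi_\nu-\varphi_{\nu/2}$, the term of index $\nu$ equals
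$$\int_0^1\nabla h(\varphi_{\nu/2}+t\Delta)\cdot\Delta\,dt .$$
Its $j$-th derivatives are $O(\lambda\nu^{j-s}\,h^*\circ\varphi)$. Multiplying by $\chi$ and applying (8) to each term, we obtain
$$\Big|\int h\circ\varphi_\Lambda\,d\sigma\Big|\lesssim K\varepsilon^{q/2}\Big(\lambda^b+\lambda\sum_{\lambda<\nu\le\Lambda}\nu^{b-s}\Big).$$

Insert this and (12) into (10), with $N$ large. The first part contributes
$$\varepsilon^{q/2}\sum_\lambda\lambda^{(k+q-1)/2}(1+r\lambda)^{n/2-N}\lesssim\varepsilon^{q/2}r^{-(k+q-1)/2}\log(2/r).$$
The second part has $O(\log^2(2/r))$ terms. Since $n\ge1$, each is $\lesssim\varepsilon^{q/2}\max(1,r^{1-b/s})$. Therefore
$$T_{3r}(\varphi_\#P,\varphi_\#Q)\lesssim\varepsilon^{q/2}r^{1-\kappa}\log^2(2/r).$$

*Step 5. Summation.* For $x\ge0$ in a bounded interval and dyadic $r_0\le1$, we have $x^p\lesssim r_0^p+\sum r^{p-1}(x-3r)_+$, where the sum is over dyadic $r\in[r_0,1]$. Thus
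$$SW_p(\varphi_\#P,\varphi_\#Q)^p\lesssim r_0^p+\varepsilon^{q/2}\sum_{r_0\le r\le1}r^{p-\kappa}\log^2(2/r).$$
If $p>\kappa$, let $r_0\to0$ to obtain $\omega_p(\varepsilon)\lesssim\varepsilon^{q/(2p)}$. Otherwise take $r_0^\kappa\asymp\varepsilon^{q/2}$. In both cases
$$\alpha_p(\varphi)\ge\frac q{2\max(p,\kappa)}.\tag{13}$$
For $p\ge2$ this is the lower bound in (7). ∎

### 2.5. Formulation of the analogy theorem for $p<2$

**Theorem 3.** *Let $\varphi\in\mathcal C(\infty,0)$, that is, let $\varphi$ be a smooth immersion.*

*(a) We have $\alpha_p(\varphi)\ge1/2$ for $1\le p<2$, and $\omega_1(\varepsilon)\lesssim\varepsilon^{1/2}$.*

*(b) If all one-dimensional projections of $P$ and $Q$ have densities at most $M$, then*
$$SW_1(\varphi_\#P,\varphi_\#Q)\lesssim_M SW_1(P,Q)^{(d+1)/(2d)} .$$

*The exponent in (b) is optimal for this class in every dimension. In particular, $1/2$ is the best exponent for $p=1$ that is independent of $d$.*

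**Proof of the guarantees in Theorem 3:**

The first assertion is (13). Keep the cutoff $\chi$. For a signed measure $\mu$ define
$$\mathcal N(\mu)=\int\sup_g\Big|\int g(u\cdot\varphi)\,\chi\,d\mu\Big|\,du,$$
where $g$ ranges over smooth $1$-Lipschitz functions with $g(0)=0$. For $\sigma=P-Q$, this is the output distance.

By the trace theorem, $h\mapsto\chi\,h\circ\varphi$ is bounded from $H^{(m+1)/2}(\mathbb R^m)$ to $H^{(d+1)/2}(\mathbb R^d)$. Dualize, and apply (A1) to $\varphi_\#(\chi\mu)$ minus its mass times $\delta_0$. This gives
$$\mathcal N(\mu)\lesssim\|\mu\|_{H^{-(d+1)/2}}.\tag{14}$$
Put $\varepsilon=SW_1(P,Q)$. Since $|D_\sigma|\le1$, we get $\mathcal N(\sigma)\lesssim\|D_\sigma\|_2\le\varepsilon^{1/2}$. This proves (a).

For (b), take a radial Littlewood–Paley decomposition $\sigma=\sigma_0+\sum_\lambda\sigma_\lambda$. Here $\hat\sigma_\lambda(\zeta)=\eta(|\zeta|/\lambda)\hat\sigma(\zeta)$, with $\eta$ even and supported in $1/2\le|\rho|\le2$. The low-frequency part satisfies $\mathcal N(\sigma_0)\lesssim\|\sigma_0\|_\infty\lesssim\varepsilon$.

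We have $\|D_{\sigma_\lambda}\|_1\lesssim\varepsilon$. Since $D_\sigma$ is Lipschitz in $t$, also $\|D_{\sigma_\lambda}\|_\infty\lesssim M/\lambda$. So (14) gives
$$\mathcal N(\sigma_\lambda)\lesssim_M(\varepsilon/\lambda)^{1/2}.\tag{15}$$
We will also show that
$$\mathcal N(\sigma_\lambda)\lesssim\lambda^{(d-1)/2}\varepsilon.\tag{16}$$
Summing (16) for $\lambda\le\varepsilon^{-1/d}$ and (15) for larger $\lambda$ then proves (b).

Choose $a_0\in C_c^\infty(\mathbb R)$ with $\hat a_0\ne0$ on $[-2,2]$, and let $a=a_0^{(d+1)}$. Fourier inversion in polar coordinates gives
$$\sigma_\lambda(x)=\iint c(\theta,t)\,\lambda a(\lambda(\theta\cdot x-t))\,dt\,d\theta,\qquad\|c\|_1\lesssim\lambda^d\varepsilon .$$
Indeed, up to a constant, $c$ is $\lambda^d$ times the convolution of $D_\sigma$ with the $L^1$ dilation of the Schwartz function whose transform is $i\rho|\rho|^{d-1}\eta(\rho)/\hat a(\rho)$. It therefore suffices to prove, uniformly in $\theta,t$ and for large $\lambda$,
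$$\mathcal N\big(\lambda a(\lambda(\theta\cdot x-t))\,dx\big)\lesssim\lambda^{-(d+1)/2}.\tag{17}$$

Rotate so that $\theta=e_d$, and write $x=(x',x_d)$. Following the wave packet method of [13], split $\chi$ into $O(\lambda^{(d-1)/2})$ pieces $\chi_z$ by a partition of unity in $x'$ at scale $\lambda^{-1/2}$. In each piece choose a point $x_z$ of the slab $|x_d-t|\lesssim1/\lambda$, discarding pieces that miss it. Put
$$f=u\cdot\varphi,\qquad\varrho=|\nabla_{x'}f(x_z)|,\qquad I(x_d)=\int g(f)\chi_z\,dx' .$$
By integration by parts, the piece contributes $O(\lambda^{-j}\sup|I^{(j)}|)$ for $j=1$ and for $j=d+1$, with the supremum taken over the slab. Direct differentiation gives $|I'|\lesssim\lambda^{-(d-1)/2}$.

If $\varrho\ge C\lambda^{-1/2}$, some unit vector $e\perp e_d$ has $\partial_ef\ge\varrho/2$ on this part of the slab. For smooth $G$ and amplitudes $w$ supported in the piece,
$$\frac d{dx_d}\int G(f)\,w\,dx'=\int G(f)\Big[\partial_dw-\partial_e\Big(w\,\frac{\partial_df}{\partial_ef}\Big)\Big]dx' .$$
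Apply this $d$ times to the two terms of $I'$, which have $G=g'$ and $G=g$. The $j$-th derivatives of their amplitudes are $O(\lambda^{j/2})$, and those of $\partial_df/\partial_ef$ are $O(\varrho^{-1}\lambda^{j/2})$. So each application costs $O(\sqrt\lambda/\varrho)$.

In all cases the piece contributes $O\big(\lambda^{-(d+1)/2}(1+\sqrt\lambda\,\varrho)^{-d}\big)$. Since $D\varphi$ is injective, the set of $u$ with $\varrho\le y$ has measure $O(y^{d-1})$. Integration in $u$ gives $O(\lambda^{-d})$ for each piece, and summation gives (17). ∎

## 3. Results

### 3.1. Verification of sharpness on model data

We now complete Theorems 2 and 3 by exhibiting programs that attain each bound.

**The term $p$ in (7).** For $\gamma>0$, the shear
$$\varphi(x',x_d)=(x',\,x_d+\gamma|x'|^2)\tag{18}$$
belongs to every class $\mathcal C(s,k)$ and is not projective. Theorem 1(b) gives $\alpha_p\le1/p$.

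**Conical data.** The other two terms use a construction of Zighem [7, Proposition 4.2(iii)], whose estimate we reprove in the form needed. Let $k\ge1$. Write points of $\mathbb R^{k+1}$ with positive first coordinate as $x=(\rho,\rho y)$, where $y=(y_1,y'')$, and put $\psi=y_1-|y''|^2$.

Fix a nonzero smooth $\chi\ge0$ supported in $\{1/8<\rho<1/4,\ |y|<1\}$. Let $\sigma_\lambda$ be the image in $\mathbb R^{k+1}$ of
$$\lambda^{-1}\partial_{y_1}\big[\chi\sin\lambda\psi\big]\,d\rho\,dy .$$
It has mass zero, bounded total variation and support in $|x|<1/2$. For smooth $g$,
$$\int g(\psi)\,d\sigma_\lambda=-\lambda^{-1}\int g'(\psi)\,\chi\sin\lambda\psi\,d\rho\,dy.\tag{19}$$

Write $\theta=(\theta_0,\theta_1,\theta'')$. If $\theta_1=0$, then $D_{\sigma_\lambda}=0$. Otherwise the hyperplane $\theta\cdot x=t$ is $y_1=Y:=a+b/\rho+v\cdot y''$, with $|b|=|t/\theta_1|\ge|t|$, and
$$|D_{\sigma_\lambda}(\theta,t)|=\lambda^{-1}\Big|\int\chi(\rho,Y,y'')\sin\lambda(Y-|y''|^2)\,d\rho\,dy''\Big| .$$
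Let $V=|b|+|v|$. If $V>8$, the phase $Y-|y''|^2$ has gradient $\asymp V$ and higher derivatives $O(V)$, while the $j$-th derivatives of the amplitude are $O(V^j)$. The integral is then $O(\lambda^{-N})$ for every $N$. If $V\le8$, integrate by parts twice in $\rho$ and use the quadratic phase in $y''$. In both cases
$$|D_{\sigma_\lambda}(\theta,t)|\lesssim\lambda^{-(k+1)/2}(1+\lambda|t|)^{-2}.$$

Realize $\sigma_\lambda$ over the probability density proportional to $(1+\lambda|x|)^{-k-2}$ on the unit ball. Its projections are $\gtrsim\lambda(1+\lambda|t|)^{-2}$ for $|t|\le1/2$. By (A2), the resulting pair satisfies
$$SW_p(P_\lambda,Q_\lambda)\lesssim\lambda^{-(k+3)/2}.\tag{20}$$

Finally, in the formula $y=(x_1,\dots,x_k)/\rho$, replace $\rho$ by a smooth positive function that equals $\rho$ for $\rho\ge1/8$. This extends $\psi$ smoothly to $\mathbb R^{k+1}$, with $\partial\psi/\partial x_1>0$ everywhere.

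**The term $(k+3)/2$.** For $k=0$ this term is less than $p$. For $k\ge1$, consider the smooth program $\varphi(x,z)=(\psi(x),z)$ on $\mathbb R^{k+1}\times\mathbb R^{d-k-1}$. It has rank $d-k$. Place the conical data in $\{z=0\}$.

Taking $g(t)=\lambda^{-1}\cos\lambda t$ in (19) shows that the output distance is $\gtrsim1/\lambda$. By (20) and (A4), $\alpha_p(\varphi)\le2/(k+3)$.

**The term $(d+2)/(2s)$.** Let $s<\infty$ and use the conical data in $\mathbb R^d$. The input distance is then $O(\lambda^{-(d+2)/2})$. For a unit vector $e$ and small $\gamma>0$, the program
$$\varphi(x)=x+\gamma e\sum_{j\ge1}j^{-2}2^{-js}\cos(2^j\psi(x))$$
belongs to $\mathcal C(s,0)$.

By (19), $\int\cos(\lambda\psi)\,d\sigma_\lambda\to\frac12\int\chi$. Integration by parts in $y_1$ shows that $\int x\,d\sigma_\lambda$ and the integrals $\int\cos(2^j\psi)\,d\sigma_\lambda$ with $2^j\ne\lambda$ are $O(\lambda^{-N})$, uniformly in $j$. The output means therefore differ by $\gtrsim\lambda^{-s}(\log\lambda)^{-2}$. Hence $\alpha_p(\varphi)\le2s/(d+2)$, which completes Theorem 2. ∎

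**The exponent $(d+1)/(2d)$.** Let $\chi$ be smooth, supported in $|x|<1/2$ and equal to $1$ near $0$. Realize $\sigma=\lambda^{-1}\partial_d[\chi\sin\lambda x_d]\,dx$ over the uniform measure on $B$. The resulting densities are uniformly bounded.

The half-space $x_d\le Y:=a+v\cdot x'$ has $\sigma$-measure
$$\lambda^{-1}\int\chi(x',Y)\sin(\lambda Y)\,dx'=O\big(\lambda^{-1}(1+\lambda\min(|v|,1))^{-N}\big).$$
So the input distance in $SW_1$ is $O(\lambda^{-d})$.

After the shear (18), $Y$ is replaced by $Y-\gamma|x'|^2$. For $(a,v)$ in a fixed neighborhood of $0$, stationary phase gives the value
$$c\,\lambda^{-(d+1)/2}\sin\Big(\lambda\big(a+\tfrac{|v|^2}{4\gamma}\big)-\tfrac{\pi(d-1)}4\Big)+O(\lambda^{-(d+3)/2}),\qquad c>0.$$
Integrating its absolute value shows that the output distance is $\gtrsim\lambda^{-(d+1)/2}$. This completes Theorem 3. ∎

### 3.2. Knowledge transfer through neural networks

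Formula (7) describes the worst program in a class. For $SW_2$, every smooth program that discards dimensions is nearly as bad.

**Theorem 4.** *Let $\varphi$ be smooth with maximal rank $d-k$ on $B$, where $1\le k\le d-1$. Then $\alpha_2(\varphi)\le2/(k+2)$. If the rank is constant, then*
$$\frac2{k+3}\le\alpha_2(\varphi)\le\frac2{k+2}.$$

**Proof of Theorem 4:**

The lower bound is Theorem 2. Near an interior point of maximal rank, choose smooth coordinates $(t,y,z)\in\mathbb R\times\mathbb R^{d-k-1}\times\mathbb R^k$ in which $\varphi=\iota(t,y)$, with $\iota$ an immersion. For nonzero bumps $w,\tilde w\ge0$ of small support, put
$$\sigma=\lambda^{-1}\big(w(t)\sin\lambda t\big)'dt\otimes\delta_0(dy)\otimes\tilde w(z)\,dz .$$
Its Fourier transform decays rapidly away from $\{\pm\lambda\}\times\mathbb R^{d-k-1}\times\{0\}$, so
$$\|\sigma\|^2_{H^{-(d+1)/2}}\lesssim\int_{\mathbb R^{d-k-1}}(\lambda+|\xi|)^{-d-1}d\xi\lesssim\lambda^{-k-2}.$$
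Sobolev spaces are locally invariant under smooth changes of coordinates. Realize $\sigma$ over the uniform measure on $B$. Then (A1) and (A2) give an input distance $O(\lambda^{-(k+2)/2})$.

For $u$ in a fixed cap, $u\cdot\iota(t,0)$ has derivative bounded below on $\operatorname{supp}w$. In these directions the output distribution functions differ by a fixed multiple of $\lambda^{-1}w(t)\sin\lambda t$. So the output distance is $\gtrsim1/\lambda$. ∎

The logistic, softplus and hyperbolic tangent activations used in [1] are smooth and have positive derivative. A network built from them is an immersion if its weight matrices are injective, and a submersion if they are surjective. Table 1 shows the consequences for $16\times16$ images, the input size in [1].

**Table 1.** Transfer exponents in $SW_2$ for $d=256$, at any depth.

| Program | Guaranteed by (1) and (2) | True value of $\alpha_2$ |
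|---|---|---|
| Injective projective map | $1/129$ | $1$ |
| Nonprojective network with injective weights | $1/129$ | $1/2$ |
| Ten outputs, surjective weights | $1/129$ | in $[2/249,\ 2/248]$ |
| Any smooth nonconstant map with ten outputs | $1/129$ | at most $1/124$ |

## 4. Discussion of results

At $s=1$, formula (7) returns the exponent in Zighem's comparison (2). For smoother programs it separates that exponent into two costs, one for roughness and one for discarded dimensions. Both disappear for immersions with $s\ge(d+2)/(2p)$, and this threshold is exact.

The formula also suits the composition rule of Hoare logic. Chaining two Hölder triples multiplies their exponents. The corank of a composition, however, is at most the sum of the coranks. Applying Theorem 2 to the whole program therefore keeps the exponent $1/p$ for any number of smooth immersive layers.

Unlike the rigidity theorems of [9,10], Theorem 1 admits nonaffine maps. The reason is (A3): the sliced distance compares masses of nearby half-spaces, and projective maps preserve that structure.

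Several tools come from earlier work. The Fourier bound behind (8) is from [5]. Multiscale bounds for transport costs appear in [12,7]. Thin oscillating layers are used in [4,6]. The conical data, and the idea of hiding a small mass under a background with positive projections, appear in [7]. The decomposition at scale $\lambda^{-1/2}$ follows [13].

The results have three limitations. The constants depend on the program and the dimension, even when the exponents do not. We treat the full spherical average, rather than finitely many sampled directions. Finally, for $1\le p<2$ we have not found the exact exponent for arbitrary measures in a fixed dimension. For $p=1$ and smooth immersions, it lies between $1/2$ and $(d+1)/(2d)$.

## 5. Conclusion

The sliced metric can replace the Wasserstein metric in the Lipschitz transfer rule exactly for constant and injective projective programs. For $p\ge2$, the optimal substitute over each class of given smoothness and rank is (7). A sliced precondition thus gives a guarantee with a dimension-free exponent for smooth feature embeddings. For every smooth nonconstant classifier with a fixed number of outputs, its exponent in $SW_2$ is only of order $1/d$.
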